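Claude

*Autonomous unpublished manuscript*

A SHORT CONVERGENCE PROOF FOR A CLASS OF FREE TERMINAL TIME OPTIMAL CONTROL PROBLEMS

**Abstract:** We give a short proof of the convergence theorem of Lin, Loxton, Teo and Wu for optimal control problems that end when the state reaches a given surface. The theorem concerns smooth systems of linear growth whose trajectories reach the surface in bounded time and cross it immediately. It states that the least cost over piecewise constant controls with $p$ pieces and free switching times tends to the optimal cost as $p\to\infty$. We encode a cost bound as an open subset of the state space and then apply a single differential inequality. The proof uses no approximation of measurable controls, no continuity of the state with respect to the control, and no continuity of the stopping time. We also recover those authors' theorem on limits of suboptimal controls and, at transversal crossings, their gradient formulae.

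**Key words:** *optimal control, stopping surface, control parameterization, flow invariance*

**Mathematics Subject Classification:** *49J15, 49M25*

## 1 Introduction

This paper concerns the minimization of a terminal cost for a control system that runs until its state first meets a surface $\{\Phi=0\}$. The length of the time horizon therefore depends on the control. The question is whether piecewise constant controls can come arbitrarily close to the best cost attainable with measurable controls.

Problems of this kind were studied in [14, 12], motivated by maximizing the range of a glider. Lin, Loxton, Teo and Wu [9] proposed optimizing both the values and the switching times of a piecewise constant control. Their main convergence theorem, Theorem 5.4 of [9], states that the resulting costs tend to the optimal cost, provided that trajectories cross the surface as soon as they meet it.

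The proof in [9] follows the usual pattern in control parameterization [13, 8], and has three ingredients.

1. A measurable control is an almost everywhere limit of piecewise constant controls.
2. The corresponding states converge uniformly.
3. The corresponding stopping times converge.

The first two are taken from [13], and the third is proved by a subsequence argument. One can shorten the third by examining the sign of $\Phi$ on either side of the stopping time. This gives the simplest earlier route that we know, but it still needs all three ingredients.

Our proof needs none of them. A control has cost less than $c$ exactly when its trajectory reaches $\{\Phi<0\}$ without leaving the open set $\{\Phi>0\}\cup\{\Psi<c\}$, where $\Psi$ is the terminal cost. This condition does not mention the stopping time. A differential inequality then shows that if any control meets the condition, so does a piecewise constant one. The whole argument consists of Lemmas 5.2 and 5.3 and the few lines after Theorem 5.4. Beyond existence and uniqueness, the only fact it uses about differential equations is that the flow of a constant control is continuous.

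The differential inequality is the classical distance argument for flow-invariant sets, due to Bony [2] and Brezis [3]; see also Redheffer [10] and, for control systems, [4, Chapter 4]. We write it out in full. We apply it to the complement of what viability theory calls a capture basin [1]. The conclusion of Lemma 5.3 is not new: it also follows from ingredients 1 and 2, and much deeper results on reachability by piecewise constant controls appear in [5]. Our contribution is the reformulation in Lemma 5.2 and its combination with the invariance argument, which we have not seen used for this theorem.

For completeness, we also prove the gradient formulae of [9] in Section 4, and its second convergence theorem at the end of Section 5. Section 5 does not depend on Section 4.

## 2 Problem Statement

We keep the setting of [9]. The control system is

$$\dot{\mathbf x}(t)=\mathbf f(\mathbf x(t),\mathbf u(t)),\quad t\ge0,\qquad \mathbf x(0)=\mathbf x^0, \tag{2.1}$$

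where $\mathbf f:\mathbb R^n\times\mathbb R^r\to\mathbb R^n$. Let $\Upsilon:=\prod_{\varsigma=1}^r[a_\varsigma,b_\varsigma]$, with $a_\varsigma<b_\varsigma$. The class $\mathcal U$ of *admissible controls* consists of the measurable functions on $[0,\infty)$ with values in $\Upsilon$ almost everywhere.

**Assumption 2.1.** $\mathbf f$ is of class $C^1$.

**Assumption 2.2.** For some $K>0$, we have $\|\mathbf f(\mathbf x,\mathbf u)\|\le K(1+\|\mathbf x\|)$ on $\mathbb R^n\times\Upsilon$.

Each admissible control then generates a unique locally absolutely continuous trajectory on $[0,\infty)$ from each initial state. We write $\mathbf x(\cdot|\mathbf u)$ for the trajectory from $\mathbf x^0$. We write $F^s_{\boldsymbol\sigma}(\boldsymbol\xi)$ for the state reached from $\boldsymbol\xi$ by holding the control at the value $\boldsymbol\sigma$ for time $s$. This flow is jointly continuous in $(s,\boldsymbol\xi)$ [6, Chapter V].

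Let $\Phi,\Psi:\mathbb R^n\to\mathbb R$ be of class $C^1$, with $\Phi(\mathbf x^0)>0$. The *stopping time* of $\mathbf u$ is

$$T(\mathbf u):=\inf\{t>0:\ \Phi(\mathbf x(t|\mathbf u))=0\}.$$

**Assumption 2.3.** $T_{\max}:=\sup_{\mathbf u\in\mathcal U}T(\mathbf u)$ is finite.

Thus $\Phi(\mathbf x(t|\mathbf u))$ is positive for $t<T(\mathbf u)$ and vanishes at $t=T(\mathbf u)$.

**Problem P.** Minimize $J(\mathbf u):=\Psi\big(\mathbf x(T(\mathbf u)|\mathbf u)\big)$ over $\mathbf u\in\mathcal U$.

Let $V:=\inf_{\mathcal U}J$.

## 3 Control Parameterization

Let $p\ge2$, $\Xi^p:=\Upsilon^p$ and $\Theta^p:=[0,\infty)^{p-1}$. Given $\boldsymbol\theta\in\Theta^p$, put $t_0:=0$, $t_i:=\theta_1+\dots+\theta_i$ for $1\le i<p$, and $t_p:=\infty$. For $\boldsymbol\sigma=(\boldsymbol\sigma^1,\dots,\boldsymbol\sigma^p)\in\Xi^p$, define

$$\mathbf u^p(t|\boldsymbol\sigma,\boldsymbol\theta):=\boldsymbol\sigma^i,\qquad t\in\mathcal I_i:=[t_{i-1},t_i),\quad i=1,\dots,p. \tag{3.1}$$

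A *step control* is a control of this form for some $p$. By repeating its last value, we can write it in this form for every larger $p$ as well.

**Problem P($p$).** Minimize $J^p(\boldsymbol\sigma,\boldsymbol\theta):=J(\mathbf u^p(\cdot|\boldsymbol\sigma,\boldsymbol\theta))$ over $\Xi^p\times\Theta^p$.

Let $V_p:=\inf J^p$, so that $V_p\ge V$. When Problem P($p$) has a solution, we denote a corresponding control (3.1) by $\mathbf u^{p,*}$.

**Remark 3.1.** The trajectory of a fixed step control is obtained by composing finitely many flows. It therefore depends continuously on the initial state, uniformly on bounded time intervals.

## 4 Gradients for Problem P($p$)

The tools in this section are standard. We treat arc durations as parameters, as in [7], and apply the implicit function theorem to the hitting time, as in [11]. We use the following theorem [6, Chapter V]: for $\mathbf f$ of class $C^1$, the flow $F^s_{\boldsymbol\sigma}(\boldsymbol\xi)$ is $C^1$ in $(s,\boldsymbol\xi,\boldsymbol\sigma)$ on its open domain, and its derivatives in $\boldsymbol\xi$ and $\boldsymbol\sigma$ solve the linearized equations.

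Fix $\mathbf z=(\boldsymbol\sigma,\boldsymbol\theta)\in\Xi^p\times\Theta^p$, with control $\mathbf u$, trajectory $\mathbf x$ and stopping time $T$. Put

$$\mathbf g(t):=\mathbf f(\mathbf x(t),\mathbf u(t)),\qquad A(t):=\frac{\partial\mathbf f}{\partial\mathbf x}(\mathbf x(t),\mathbf u(t)).$$

Let $\Phi_{\mathbf x}$ and $\Psi_{\mathbf x}$ denote the row gradients at $\mathbf x(T)$. The first auxiliary system of [9] is

$$\dot{\boldsymbol\phi}^{k,\varsigma}=A\boldsymbol\phi^{k,\varsigma}+\chi_{\mathcal I_k}\frac{\partial\mathbf f}{\partial u_\varsigma}(\mathbf x,\boldsymbol\sigma^k),\qquad \boldsymbol\phi^{k,\varsigma}(0)=\mathbf 0,$$

where $\chi$ denotes an indicator function. The second defines a right-continuous function $\boldsymbol\psi^k$ that vanishes before $t_k$, satisfies $\dot{\boldsymbol\psi}^k=A\boldsymbol\psi^k$ between switching times, and jumps by

$$\mathbf f(\mathbf x(t_i),\boldsymbol\sigma^i)-\mathbf f(\mathbf x(t_i),\boldsymbol\sigma^{i+1})$$

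at $t_i$, for $i=k,\dots,p-1$. Jumps at coinciding times are added.

The next result combines Theorems 4.3 and 4.4 of [9]. Its transversality condition is implicit there, since the formulae divide by $\Phi_{\mathbf x}\mathbf g(T)$.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold, and suppose that $t_{p-1}<T$ and $\Phi_{\mathbf x}\mathbf g(T)\ne0$. Define*

$$\boldsymbol\lambda:=\Psi_{\mathbf x}-\frac{\Psi_{\mathbf x}\mathbf g(T)}{\Phi_{\mathbf x}\mathbf g(T)}\,\Phi_{\mathbf x}.$$

*Then the partial derivatives of $J^p$ at $\mathbf z$ exist (one-sidedly at the boundary of $\Xi^p\times\Theta^p$) and are given by*

$$\frac{\partial J^p}{\partial\sigma^k_\varsigma}=\boldsymbol\lambda\boldsymbol\phi^{k,\varsigma}(T),\qquad \frac{\partial J^p}{\partial\theta_k}=\boldsymbol\lambda\boldsymbol\psi^k(T).$$

*Proof.* The state $s$ time units after the last switch is

$$X(\mathbf z,s):=F^s_{\boldsymbol\sigma^p}\circ F^{\theta_{p-1}}_{\boldsymbol\sigma^{p-1}}\circ\dots\circ F^{\theta_1}_{\boldsymbol\sigma^1}(\mathbf x^0).$$

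This map is $C^1$ near $(\mathbf z,s_0)$, where $s_0:=T-t_{p-1}>0$, and $\partial X/\partial s=\mathbf g(T)$ at that point. The implicit function theorem gives $\delta\in(0,s_0)$ and a $C^1$ function $s(\mathbf z')$, defined near $\mathbf z$, that is the only zero of $\Phi(X(\mathbf z',\cdot))$ in $[s_0-\delta,s_0+\delta]$.

The trajectory up to $s=s_0-\delta$ consists of $p$ compact arcs. They vary continuously with $\mathbf z'$ and lie in $\{\Phi>0\}$ when $\mathbf z'=\mathbf z$. Hence, for feasible $\mathbf z'$ near $\mathbf z$, there is no earlier zero, and $J^p(\mathbf z')=\Psi(X(\mathbf z',s(\mathbf z')))$. The chain rule gives

$$\frac{\partial s}{\partial\mathbf z}=-\frac{\Phi_{\mathbf x}}{\Phi_{\mathbf x}\mathbf g(T)}\frac{\partial X}{\partial\mathbf z},\qquad \frac{\partial J^p}{\partial\mathbf z}=\boldsymbol\lambda\frac{\partial X}{\partial\mathbf z}.$$

By the linearized equations, $\partial X/\partial\sigma^k_\varsigma=\boldsymbol\phi^{k,\varsigma}(T)$ and $\partial X/\partial\theta_k=\mathbf w(T)$, where $\mathbf w$ is the continuous solution of

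$$\dot{\mathbf w}=A\mathbf w,\qquad \mathbf w(t_k)=\mathbf f(\mathbf x(t_k),\boldsymbol\sigma^k).$$

Between switching times we also have $\dot{\mathbf g}=A\mathbf g$. Thus $\mathbf w-\mathbf g$ has the same value at $t_k$, the same dynamics and the same later jumps as $\boldsymbol\psi^k$. It follows that $\boldsymbol\psi^k(T)=\mathbf w(T)-\mathbf g(T)$. Since $\boldsymbol\lambda\mathbf g(T)=0$, we obtain $\boldsymbol\lambda\mathbf w(T)=\boldsymbol\lambda\boldsymbol\psi^k(T)$. □

## 5 Convergence Results

In addition to Assumptions 2.1–2.3, we now impose the crossing condition of [9] (Assumption 5.2 there).

**Assumption 5.1.** For every $\mathbf u\in\mathcal U$, we have $\Phi(\mathbf x(T(\mathbf u)+\omega|\mathbf u))<0$ for all sufficiently small $\omega>0$.

Let $G\subset\mathbb R^n$ be open. We say that a control *escapes from $\boldsymbol\xi$ through $G$* if its trajectory $\mathbf x$ starting at $\boldsymbol\xi$ satisfies

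$$\mathbf x([0,S])\subset G\quad\text{and}\quad\Phi(\mathbf x(S))<0 \tag{5.1}$$

for some $S\ge0$. Since $\mathbf x([0,S])$ is compact, (5.1) also holds for every path sufficiently close to $\mathbf x$ in the uniform norm on $[0,S]$.

Our first lemma removes the stopping time from the problem.

**Lemma 5.2.** *Let $I\subset\mathbb R$ be open, and define the open set $G_I:=\{\Phi>0\}\cup\{\Psi\in I\}$. An admissible control $\mathbf u$ satisfies $J(\mathbf u)\in I$ if and only if it escapes from $\mathbf x^0$ through $G_I$.*

*Proof.* If $J(\mathbf u)\in I$, then the trajectory lies in $G_I$ up to and including time $T(\mathbf u)$. As $G_I$ is open, it stays there slightly longer, and Assumption 5.1 gives (5.1).

Conversely, (5.1) implies $T(\mathbf u)<S$ by the intermediate value theorem. The stopping point therefore lies in $G_I$. Since $\Phi=0$ at that point, the value of $\Psi$ there belongs to $I$. □

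Our second lemma passes from measurable controls to step controls.

**Lemma 5.3.** *Let $G$ be open. If an admissible control escapes from $\mathbf x^0$ through $G$, then so does a step control.*

*Proof.* Let $\mathbf x=\mathbf x(\cdot|\mathbf u)$ and $S$ satisfy (5.1). Let $C$ be the set of states from which no step control escapes through $G$. By Remark 3.1, $C$ is closed. Also $\mathbf x(S)\notin C$, because every control escapes from that point in time zero.

Suppose that $\mathbf x^0\in C$, and let $\tau<S$ be the last time in $[0,S]$ at which $\mathbf x(\tau)\in C$. The function

$$d(t):=\operatorname{dist}(\mathbf x(t),C)$$

is absolutely continuous on $[\tau,S]$, vanishes at $\tau$, and is positive on $(\tau,S]$. Choose a closed ball $B\subset G$ with centre $\mathbf x(\tau)$ and radius $2\eta>0$, and let $L$ bound $\|\partial\mathbf f/\partial\mathbf x\|$ on $B\times\Upsilon$. Choose $\tau'\in(\tau,S]$ such that $\|\mathbf x(t)-\mathbf x(\tau)\|\le\eta$ on $[\tau,\tau']$.

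For almost every $t\in(\tau,\tau')$, the derivative $\dot d(t)$ exists, $\boldsymbol\sigma:=\mathbf u(t)$ belongs to $\Upsilon$, and $\dot{\mathbf x}(t)=\mathbf f(\mathbf x(t),\boldsymbol\sigma)$. Fix such a $t$, and let $\mathbf y$ be a point of $C$ nearest to $\mathbf x(t)$. Then $\|\mathbf x(t)-\mathbf y\|\le\|\mathbf x(t)-\mathbf x(\tau)\|\le\eta$, so $\mathbf y\in B$.

For small $h\ge0$, the arc $F^h_{\boldsymbol\sigma}(\mathbf y)$ remains in $G$. It must also remain in $C$. Otherwise, holding $\boldsymbol\sigma$ for time $h$ and then applying a step control that escapes from $F^h_{\boldsymbol\sigma}(\mathbf y)$ would give a step control that escapes from $\mathbf y$. Therefore, as $h\downarrow0$,

$$\begin{aligned}
d(t+h)&\le\|\mathbf x(t+h)-F^h_{\boldsymbol\sigma}(\mathbf y)\|\\
&\le\|\mathbf x(t)-\mathbf y\|+h\|\mathbf f(\mathbf x(t),\boldsymbol\sigma)-\mathbf f(\mathbf y,\boldsymbol\sigma)\|+o(h)\\
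&\le(1+Lh)\,d(t)+o(h).
\end{aligned}$$

Thus $\dot d\le Ld$ almost everywhere on $(\tau,\tau')$, so $e^{-Lt}d(t)$ is nonincreasing on $[\tau,\tau']$. This contradicts $d(\tau)=0<d(\tau')$. Hence $\mathbf x^0\notin C$. □

The main theorem now follows. Its last sentence is Theorem 5.4 of [9].

**Theorem 5.4.** *Under Assumptions 2.1–2.3 and 5.1,*

$$\lim_{p\to\infty}V_p=V,$$

*whether or not these infima are attained. In particular, if $\mathbf u^*$ solves Problem P and $\mathbf u^{p,*}$ comes from a solution of Problem P($p$) for each $p\ge2$, then $J(\mathbf u^{p,*})\to J(\mathbf u^*)$.*

*Proof.* Let $c>V$ and $I:=(-\infty,c)$. Some admissible control has cost in $I$, so by Lemma 5.2 it escapes from $\mathbf x^0$ through $G_I$. By Lemma 5.3 a step control does the same, and by Lemma 5.2 its cost is less than $c$. This step control has the form (3.1) for all large $p$, and for those $p$ we have $V\le V_p<c$. □

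We finish with Theorem 5.5 of [9]. Because its hypothesis concerns a convergent sequence of controls, we need here, and only here, to estimate how the state depends on a measurable control.

**Theorem 5.5.** *Let Assumptions 2.1–2.3 and 5.1 hold. Suppose that each Problem P($p$) has a solution, and that $\mathbf u^{p,*}\to\bar{\mathbf u}$ almost everywhere on $[0,T_{\max}]$. Then $\bar{\mathbf u}$, continued admissibly beyond $T_{\max}$, solves Problem P.*

*Proof.* The limit is measurable and takes values in $\Upsilon$ almost everywhere. Values after $T_{\max}$ do not affect any cost, so we may give all the controls the same constant value there.

Suppose that $V<c<J(\bar{\mathbf u})$, and put $I:=(c,\infty)$. By Lemma 5.2, $\mathbf x(\cdot|\bar{\mathbf u})$ satisfies (5.1) with $G=G_I$ and some $S$. By Assumption 2.2 and Gronwall's inequality, all trajectories from $\mathbf x^0$ stay in one closed ball during $[0,S]$. Let $L$ be a Lipschitz constant for $\mathbf f$ on the product of that ball with $\Upsilon$. Gronwall's inequality and bounded convergence give

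$$\max_{0\le t\le S}\|\mathbf x(t|\mathbf u^{p,*})-\mathbf x(t|\bar{\mathbf u})\|\le Le^{LS}\int_0^S\|\mathbf u^{p,*}(t)-\bar{\mathbf u}(t)\|\,dt\longrightarrow0.$$

Hence $\mathbf u^{p,*}$ escapes from $\mathbf x^0$ through $G_I$ for all large $p$. Lemma 5.2 then gives $V_p=J(\mathbf u^{p,*})>c$, contrary to Theorem 5.4. □

## 6 An Example

The proof of Theorem 5.4 uses Assumption 5.1 only once, in the first half of Lemma 5.2. The following example shows that it cannot be omitted. Take $\Upsilon=[0,1]$, $\mathbf x^0=\mathbf 0$, and

$$\dot x_1=1,\qquad \dot x_2=\sin^2(u-x_1),$$

with

$$\Phi(\mathbf x)=(2-x_1)\big((x_1-1)^2+x_2^2\big),\qquad \Psi(\mathbf x)=x_1.$$

Assumptions 2.1–2.3 hold with $T_{\max}=2$, and $J(u)=T(u)$. The system stops at time $1$ if $x_2(1)=0$, and at time $2$ otherwise. Now $x_2(1)=0$ exactly when $u(t)=t$ almost everywhere on $[0,1]$, which no step control satisfies. Thus $V=1$, while $V_p=2$ for every $p$. Assumption 5.1 fails because an optimal trajectory meets $\{\Phi=0\}$ at time $1$ and then returns to $\{\Phi>0\}$.

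## 7 Conclusion

We have proved the convergence theorem of [9], under its original assumptions, by expressing a cost bound as escape through an open set and applying a classical invariance argument. The measurable control enters only through its value at one instant at a time, so it never has to be approximated. The proof uses the freedom to choose the switching times in Problem P($p$) and, like the original, gives no rate of convergence.
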